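# Online Auctions under Peak Charges: A Tight Doubly Logarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the online admission and scheduling of cloud jobs when the data center pays both a volume charge and a peak charge for electricity. Jobs are preemptive and have arbitrary lengths, power draws, values and nondecreasing delay penalties. Power is limited only by the tariff, and an unfinished job may be dropped at no charge to its user. The objective is social cost: the electricity bill, plus delay penalties, plus the value of unfinished jobs. Let $N$ be the smaller of the number of jobs and the number $T$ of time slots. When volume prices vary by a bounded factor, we prove that the optimal competitive ratio is $\Theta(\log\log N)$. The upper bound is attained without resource augmentation by a deterministic polynomial-time clock auction that is truthful in job values. The lower bound holds for randomized algorithms on unit jobs, with no incentive constraints. If deadlines are private as well, the problem becomes exponentially harder. Every truthful, individually rational mechanism with nonnegative payments then has ratio $\Omega(\log T/\log\log T)$, and posted prices achieve $O(\log T)$.

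**Additional Key Words and Phrases:** Cloud computing, peak charge, soft deadlines, mechanism design, online algorithms

## 1 INTRODUCTION

A data center is billed for the energy it consumes and for the highest power it draws. The second item, the *peak charge*, couples all decisions in a billing period: a level of power that has been reached once can be reached again at no further peak cost. The operator can lower the peak by postponing jobs or by giving them up. Both actions hurt users, and both must be chosen before future demand is known.

Zhou, Li, and Wu (2018) combined admission, soft deadlines and a peak charge in one online auction model. Their welfare guarantee under peak charges requires every bid to exceed the peak charge that its job would cause alone. This leaves out the situation in which a peak charge matters most, where many jobs must share the same peak to justify it. In that situation no multiplicative welfare guarantee exists (Proposition 3.3). We therefore study the complementary objective, *social cost*, which has the same optimal solutions.

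Each of the operator's two actions is easy in isolation for unit jobs. If jobs can be rejected but not postponed, ski-rental rules give constant ratios. If they can be postponed but not rejected, the optimal deterministic ratio is $e$. We show that the combination admits no constant ratio, and we determine its order for general jobs. Throughout, there are no server capacities or hard power caps, and unfinished jobs may be dropped.

1. **An optimal auction.** If volume prices vary by a factor of at most $\kappa$, a deterministic auction is $O(\kappa+\log\log N)$-competitive (Theorem 4.8). It is truthful when values are private and the other job parameters are public. The bound does not depend on the spread of values, lengths or power draws, and it needs no slack in deadlines.
2. **A matching lower bound.** Every randomized online algorithm has ratio $\Omega(\log\log T)$ on inputs with at most $T$ unit jobs (Theorem 5.2).
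3. **The cost of private deadlines.** If users can also misreport deadlines, the best ratio of a truthful mechanism lies between $\Omega(\log T/\log\log T)$ and $O(\log T)$ (Theorems 6.1 and 6.2).

In our auction, each job carries an account that is charged while the job competes for power. The sum of the accounts determines how much power is on offer. An account doubles only $O(\log N)$ times before it covers the job's own peak charge, so the job can spend an $\Omega(1/\log N)$ share of its tolerable delay on each doubling. We show that this rationing costs a factor of only $O(\log\log N)$, by spreading the observed prices over that many time scales.

Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the auction, Section 5 proves its optimality, and Section 6 treats private deadlines. Section 7 concludes.

## 2 RELATED WORK

The closest work is Zhou et al. (2018), whose job model and tariff we adopt, without their server capacities and emergency caps. It builds on posted-price auctions with production costs (Huang and Kim 2015) and with soft deadlines (Zhou et al. 2017). Azar et al. (2015) study truthful deadline scheduling with fixed capacity and slack. Peak-aware online algorithms are known for load reduction (Zhang et al. 2015a), local generation (Zhang et al. 2015b) and storage (Mo et al. 2021). These three works do not schedule jobs with individual delay penalties.

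With unit power draws, hard deadlines and no rejection, our problem is online machine minimization. The ratio for unit jobs is $e$ (Bansal et al. 2007; Devanur et al. 2014). For general jobs with optimal peak $m$, Chen et al. (2016) obtained $O(\log m)$ and Im et al. (2017) obtained $O(\log\log m)$. Bidlingmaier (2026) carried the latter bound over to wake-up costs. We do not improve this special case. We know of no earlier sublogarithmic upper bound, or superconstant lower bound, once rejection and general delay penalties are allowed.

Several of our ingredients have precedents:

- Social cost is the efficiency measure of Roughgarden and Sundararajan (2009).
- Raising a charge until it meets a rejection penalty follows Goemans and Williamson (1995).
- Our truthfulness argument is the standard one for clock auctions (Milgrom and Segal 2020).
- Enlarging a set of congested times is central to Chen et al. (2016) and Im et al. (2017). Our inequalities (3) are standard maximal-function estimates, and a version for $s=2$ appears in Bidlingmaier (2026, Lemma 7).
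- The dyadic pattern in Section 5 adapts the speed-up lower bound of Chrobak et al. (2003).
- Theorem 6.2 uses the exponential potential of Aspnes et al. (1997).

## 3 SYSTEM MODEL

There are $T$ time slots and $n$ users, indexed in order of arrival. Write $[T]=\{1,\dots,T\}$ and $N=\max\{4,\min\{n,T\}\}$.

User $i$ arrives at the start of slot $t_i$ with a job of value $b_i\ge0$. The job needs $w_i\ge1$ distinct slots, not necessarily consecutive, and draws power $r_i>0$ in each. If it completes in slot $t$, its *delay* is $\tau_i=t-t_i+1-w_i$, and the user suffers the penalty $g_i(\tau_i)\in[0,\infty]$. The function $g_i$ is nondecreasing, and is infinite for delays that correspond to completion after $T$. Hard and soft deadlines are both special cases.

The volume price in slot $t$ is $h_t$, where $0\le h_{\min}\le h_t\le\kappa h_{\min}$ and $\kappa\ge1$. The peak price is $h>0$. An online algorithm knows $T$ and the tariff, and learns each job on arrival. It decides in each slot which jobs to run.

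For a schedule $\sigma$ with power consumption $e(t)$, define

$$\mathrm{Loss}(\sigma)=\sum_{i\text{ completed}}g_i(\tau_i)+\sum_{i\text{ not completed}}b_i,\qquad \mathrm{Vol}(\sigma)=\sum_th_te(t),\qquad P(\sigma)=\max_te(t).$$

**Definition 3.1 (Social Cost).** The social cost of $\sigma$ is $\mathrm{Cost}(\sigma)=\mathrm{Loss}(\sigma)+\mathrm{Vol}(\sigma)+hP(\sigma)$. Its social welfare is $\sum_ib_i-\mathrm{Cost}(\sigma)$. An algorithm is $\alpha$-competitive if, on every input, its expected social cost is at most $\alpha$ times the offline minimum.

**Definition 3.2 (Truthful Mechanism).** A user's utility is $b_i-g_i(\tau_i)$ if its job completes and zero otherwise, minus its payment. A mechanism is *truthful* in a set of parameters if payments are nonnegative and, for every fixed sequence of other bids, reporting those parameters correctly maximizes the user's expected utility and makes it nonnegative.

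**Proposition 3.3.** *No online algorithm obtains a positive fraction of the optimal social welfare on every input.*

*Proof.* Set the volume prices to zero. Release a job with $r=w=1$ and value $2h/3$ that can run only in slot 1. If nothing else arrives, the optimal welfare is zero, so the algorithm must run this job with probability zero. Now release a second such job for slot 2. The optimum becomes $h/3$, and the algorithm obtains at most zero. ∎

## 4 ONLINE AUCTION DESIGN WITH PRIVATE VALUES

We remove unavoidable costs in Section 4.1, describe the auction in Section 4.2, and analyze it in Section 4.3.

### 4.1 The Reduced Social Cost Problem

Completing job $i$ costs at least $\nu_i=g_i(0)+h_{\min}r_iw_i$. We decline the job if $b_i\le\nu_i$. Otherwise we replace $b_i$ by $b_i-\nu_i$ and $g_i$ by $g_i-g_i(0)$, and we add $h_{\min}r_iw_i$ to the user's payment on completion. This leaves the utilities of the retained users unchanged.

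Let $\mathrm{Loss}'$ denote the loss of the retained jobs under the reduced data, and let $Q=\sum_i\min\{b_i,\nu_i\}$ under the original data. Comparing job by job, every schedule $\sigma$ satisfies

$$Q+\mathrm{Loss}'(\sigma)\le\mathrm{Loss}(\sigma)+\mathrm{Vol}(\sigma).\tag{1}$$

A retained job incurs a volume charge of at most $\kappa\nu_i$. Hence a schedule $A$ that runs only retained jobs satisfies

$$\mathrm{Cost}(A)\le(1+\kappa)Q+\mathrm{Loss}'(A)+hP(A).\tag{2}$$

In the rest of Section 4, $b_i$ and $g_i$ denote the reduced data. In particular, $g_i(0)=0$.

### 4.2 Online Auction Design

Each retained job has a nondecreasing *account* $a_i$. The *fund* $F=\sum_ia_i$ includes the accounts of departed jobs, and the auction offers $F/h$ units of power.

**Exit rule.** A job leaves the *market* when it completes or when $a_i$ reaches $\min\{b_i,hr_i\}$. Its account is then frozen. In the second case, the job is *dropped* if $b_i\le hr_i$. Otherwise it becomes *dedicated* and runs in every slot until it completes.

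**Phases.** Put

$$k_i=\lceil\log_2(1+\min\{i^2,T\})\rceil,\qquad \beta_q=2^{q-k_i}hr_i\quad(0\le q\le k_i).$$

A job in the market is in *phase* $q$ when $\beta_q\le a_i<\beta_{q+1}$, so $q\le k_i-1$. Table 1 gives its parameters in that phase, with the index $i$ suppressed.

**Table 1. Parameters of Job $i$ in Phase $q$**

| Symbol | Definition | Meaning |
|---|---|---|
| $\ell_q$ | largest integer $\tau$ with $g_i(\tau)\le\beta_q$ | tolerable delay |
| $\lambda_q$ | $\lfloor\ell_q/(4k_i)\rfloor$ | number of pauses allowed |
| $L_q$ | largest power of two that is at most $\max\{1,\ell_q/(8w_i)\}$ | block length |
| $d_q$ | $r_i/L_q$ | demand |

Both $\ell_q$ and $L_q$ are nondecreasing in $q$, and $t_i+w_i+\ell_q-1\le T$.

**Tokens.** A job with block length $L\ge2$ competes for a $1/L$ fraction of its power and converts the result into whole slots. Consider the consecutive slots in which its block length equals $L$ when the clock stops. Cut them, from the first one on, into *blocks* of $L$ slots. A complete block in which the job pauses at most $L/2$ times earns a *token*. The token can be used once, during the next $L$ slots, to run the job for one slot. It becomes void if the job leaves the market or its block length changes.

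**ALGORITHM 1: The Auction $A_{\mathrm{clock}}$ in Slot $t$**

1. **Arrivals.** Process new jobs in index order. If $hr_i>F$, open the account at $\min\{b_i,hr_i\}$. Otherwise open it at $\min\{b_i,\beta_0\}$. Apply the exit rule.
2. **Clock.** Make every job in the market *active*. While the total demand of active jobs exceeds $F/h$, raise a price continuously from zero. Each active job's account grows by $d_q$ per unit of price increase. Handle the following events, in this order of priority:
   - (a) If the exit rule applies, the job leaves the market.
   - (b) If $a_i$ reaches $\beta_{q+1}$, the job enters phase $q+1$ and stays active.
   - (c) If the job has been charged $\beta_q/(\lambda_q+1)$ within this slot and its current phase $q$, it *pauses*: it is inactive for the rest of the slot.
3. **Execution.** Let $C_t=F/h$. Run all unfinished dedicated jobs and all active jobs with block length 1. Then use valid tokens, including those of paused jobs, in order of earliest expiry. Stop when their total power reaches $4C_t$ or none remains.
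4. **Payments.** A job that completes pays $a_i-g_i(\tau_i)$, plus the volume term of Section 4.1. A dropped job pays nothing.

### 4.3 Theoretical Analysis

**(i) Correctness, Running Time, and Truthfulness.**

**Lemma 4.1.** *No token expires without having been used or voided.*

*Proof.* Suppose that one does, at the end of slot $t_2$. Call a slot $t$ *full* if the tokens used in it that expire by $t_2$ have total power at least $4C_t$. In a slot that is not full, every valid token expiring by $t_2$ is used. Hence $t_2$ is full. Let $[t_1,t_2]$ be the maximal interval of full slots ending at $t_2$, and let $m$ be its length.

Consider the missed token together with the tokens used in $[t_1,t_2]$ that expire by $t_2$. Their total power exceeds $4\sum_{t=t_1}^{t_2}C_t$. None was valid in slot $t_1-1$, so their validity periods lie in $[t_1,t_2]$. The blocks that earned them therefore lie in $[t_1-m,t_2]$.

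A token's power is at most twice its job's demand, summed over the unpaused slots of the earning block. The blocks of one job are disjoint, and the total active demand when the clock stops in slot $t$ is at most $C_t$. Put $C_t=0$ for $t\le0$. Since $C_t$ is nondecreasing, the total power of these tokens is at most

$$2\sum_{t=t_1-m}^{t_2}C_t\le4\sum_{t=t_1}^{t_2}C_t,$$

a contradiction. ∎

**Lemma 4.2.** *If job $i$ is in the market in phase $q$ when the clock of slot $t$ stops, then it fails to run in at most $\ell_q$ slots of $[t_i,t]$.*

*Proof.* Phase $p$ ends after charges of $\beta_p$, and each pause in it requires a separate charge of $\beta_p/(\lambda_p+1)$. Because events (a) and (b) take priority, the job pauses at most $\lambda_p$ times in that phase. It has therefore paused at most $k_i\lambda_q\le\ell_q/4$ times in total.

With block length 1, the job runs unless it pauses. Now fix a block length $L\ge2$, and consider its blocks up to slot $t$. At most $w_i$ blocks before the last one earn tokens. Otherwise, by Lemma 4.1, the job would have completed before the last block began. Every other block before the last contains more than $L/2$ pauses. So the number of slots with block length $L$ is at most $(w_i+1)L\le2w_iL$, plus twice the number of pauses in them.

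If $L_q\ge2$, the sum of $2w_iL$ over $L=2,4,\dots,L_q$ is at most $4w_iL_q\le\ell_q/2$. Twice the number of pauses adds at most another $\ell_q/2$. ∎

**Lemma 4.3.** *Every retained job that is not dropped completes by slot $T$, with $g_i(\tau_i)\le a_i$. In terms of the final fund $F$,*

$$\mathrm{Loss}'(A_{\mathrm{clock}})+hP(A_{\mathrm{clock}})\le8F.$$

*Proof.* A dedicated job suffers no further delay. By Lemma 4.2, a job that is not dropped thus accumulates either no delay or a delay of at most $\ell_q$, for some phase $q$ that it reached. It completes by slot $T$, and $g_i(\ell_q)\le\beta_q\le a_i$. A dropped job has $b_i=a_i$. So the loss is at most $F$.

A dedicated job has $a_i=hr_i$, so dedicated jobs together draw at most $F/h$. Active jobs with block length 1 draw at most $C_t$. A job stays in the market on arrival only if $r_i\le F/h$, so tokens draw at most $5C_t$. The peak is therefore at most $7F/h$. ∎

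**Theorem 4.4.** *$A_{\mathrm{clock}}$ uses a number of arithmetic operations polynomial in $n$ and $T$. It is truthful in values when the other job parameters are public.*

*Proof.* Job $i$ causes at most $k_i+1$ events per slot. Between events, all accounts are linear in the price. This gives the running time.

Fix the other bids, and let $a_i^\infty\le hr_i$ be the final account of job $i$ when it reports an infinite value. The run does not depend on the reduced report until the account reaches that report. If the reduced report exceeds $a_i^\infty$, the job completes, and the user's utility is its true reduced value minus $a_i^\infty$. Otherwise the job is declined or dropped, and the utility is zero. A truthful report selects the better outcome. Payments are nonnegative by Lemma 4.3. ∎

**(ii) Competitive Ratio.**

It remains to bound $F$. An offline schedule can avoid expensive slots that our jobs pay for. Lemma 4.5 spreads the prices so that they cannot be avoided. Lemmas 4.6 and 4.7 then bound the accounts.

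**Lemma 4.5 (Price Spreading).** *Let $K\ge1$, $\Lambda=\lceil\log_2K\rceil+2$ and $y\in\mathbb R_{\ge0}^T$. There is $z\in\mathbb R_{\ge0}^T$ with $\sum_tz_t\le2\Lambda\sum_ty_t$ such that*

$$\sum_{t\in W}\min\{y_t,\theta\}\le\mu\theta+\frac{4|W|}{|X|}\sum_{t\in X}z_t$$

*for every interval $W\subseteq[T]$, every nonempty $X\subseteq W$, and all $\theta,\mu>0$ with $\mu\ge|W\setminus X|/K$.*

*Proof.* For $U\subseteq[T]$ and an integer $s\ge1$, let $U^s$ be the union of all intervals $J\subseteq[T]$ with $s|U\cap J|\ge|J|$. Then $U\subseteq U^s$, and we claim that

$$|U^s|\le2s|U|,\qquad |U^s\cap W|\ge\min\{|W|,\ s|U\cap W|\}.\tag{3}$$

For the first inequality, take a minimal subfamily of these intervals with the same union. It covers each slot at most twice, so its total length is at most $2s|U|$.

For the second, assume $W\not\subseteq U^s$. Each maximal interval $J$ of $U^s\cap W$ has a neighboring slot in $W\setminus U^s$. The interval obtained by adding this slot does not qualify, so $s|U\cap J|<|J|+1$. By integrality, $s|U\cap J|\le|J|$. Summing over $J$ proves (3).

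Now define

$$f_U=\sum_{j=0}^{\Lambda-1}2^{-j}\,\mathbf 1_{U^{2^j}}.$$

By (3), $\sum_tf_U(t)\le2\Lambda|U|$. Write $\ell=|W\setminus X|$ and $u=|U\cap W|$. We claim that

$$u\le\mu+\frac{4|W|}{|X|}\sum_{t\in X}f_U(t).\tag{4}$$

We may assume $u>\mu\ge\ell/K$. Let $s=2^j\ge1$ be the smallest power of two with $su\ge2\ell$. Then $j\le\Lambda-1$.

- If $|U^s\cap W|\ge su$, then $|U^s\cap X|\ge su-\ell\ge su/2$. Hence $\sum_{t\in X}f_U(t)\ge u/2$.
- Otherwise, (3) gives $W\subseteq U^s$ and $|W|<su$. Then $s>1$, and minimality gives $su<4\ell\le4|W|$. Hence $\sum_{t\in X}f_U(t)\ge|X|/s\ge u|X|/(4|W|)$.

Both cases give (4). Finally, let $U(x)=\{t:y_t>x\}$ and $z=\int_0^\infty f_{U(x)}\,dx$. Then $\sum_tz_t\le2\Lambda\sum_ty_t$. Integrating (4) for $U=U(x)$ over $x\in[0,\theta]$ completes the proof. ∎

Take $K=8\max_ik_i$, so that $\Lambda=O(\log\log N)$. Fix any schedule $\sigma$, with peak $P>0$. Let $G$ be the set of retained jobs that it completes. For $i\in G$, let $X_i$ be the job's slots and $\tau_i^*$ its delay in $\sigma$. Put

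$$F^*=2176\,\Lambda hP.$$

Call opening balances, and clock charges made while $F<F^*$, *early*. Let $\varepsilon_i$ be the early part of the final account $a_i$. Let $y_t$ be the amount by which the price rises in slot $t$ while $F\ge F^*$. During such a rise the active demand exceeds $F^*/h$, so the final fund satisfies

$$\sum_ty_t\le hF/F^*.\tag{5}$$

Let $z$ be the vector that Lemma 4.5 assigns to $y$.

**Lemma 4.6.** $\sum_{i\in G}\varepsilon_i\le F^*+5hP$.

*Proof.* Early clock charges total at most $F^*$.

Every $i\in G$ has $r_i\le P$. If its account is opened in the case $hr_i>F$, then $F<hP$ at that moment, and the opening adds at most $hP$ to the fund. Such openings therefore total at most $2hP$.

Every other opening is at most $2^{-k_i}hr_i\le hr_i(i^{-2}+T^{-1})$. Since $r_i\le P$ and $\sum_{i\in G}r_i\le PT$, these total at most $(\pi^2/6+1)hP\le3hP$. ∎

**Lemma 4.7.** *For every $i\in G$,*

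$$a_i\le4\varepsilon_i+4g_i(\tau_i^*)+544\,r_i\sum_{t\in X_i}z_t.$$

*Proof.* If the job left the market on arrival, or if $a_i<\beta_1$, then $a_i\le2\varepsilon_i$. Otherwise let $q$ be the largest index with $\beta_{q+1}\le a_i$. Then $a_i<4\beta_q$, and the clock charged the job exactly $\beta_q$ in phase $q$.

If any charge in phase $q$ was early, so were all previous charges, and $\varepsilon_i\ge\beta_q$. The claim follows in that case, and also if $g_i(\tau_i^*)>\beta_q$. So assume that no charge in phase $q$ was early and that $\tau_i^*\le\ell_q$.

Let $W=[t_i,\ t_i+w_i+\ell_q-1]$. Then $X_i\subseteq W$ and $|W\setminus X_i|=\ell_q$. Suppose the job is charged in phase $q$ during slot $t$. Before that slot it has run at most $w_i-1$ times and, by Lemma 4.2, failed to run at most $\ell_q$ times. Hence $t\in W$.

The phase-$q$ charge in slot $t$ is at most $d_q\min\{y_t,\theta\}$, where $\theta=\beta_q/((\lambda_q+1)d_q)$. Put $\mu=(\lambda_q+1)/2$, so that $\mu\ge\ell_q/(8k_i)\ge\ell_q/K$. Lemma 4.5 gives

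$$\beta_q\le d_q\sum_{t\in W}\min\{y_t,\theta\}\le\frac{\beta_q}{2}+\frac{4d_q(w_i+\ell_q)}{w_i}\sum_{t\in X_i}z_t.$$

The definition of $L_q$ gives $\ell_q\le16w_iL_q$, so $d_q(w_i+\ell_q)/w_i\le17r_i$. Therefore $\beta_q\le136\,r_i\sum_{t\in X_i}z_t$, and the claim follows from $a_i<4\beta_q$. ∎

**Theorem 4.8.** *In the model of Section 3, for every input and every schedule $\sigma$,*

$$\mathrm{Cost}(A_{\mathrm{clock}})\le\max\{64,\,1+\kappa\}\big(\mathrm{Loss}(\sigma)+\mathrm{Vol}(\sigma)\big)+O(\log\log N)\cdot hP(\sigma).$$

*In particular, $A_{\mathrm{clock}}$ is $O(\kappa+\log\log N)$-competitive in social cost.*

*Proof.* Suppose first that $P=P(\sigma)>0$. Since $\sigma$ draws at most $P$ in each slot, Lemma 4.5 and (5) give

$$544\sum_{i\in G}r_i\sum_{t\in X_i}z_t\le544P\sum_tz_t\le\frac{1088\,\Lambda hP}{F^*}\,F=\frac F2.$$

Sum Lemma 4.7 over $G$, and use $a_i\le b_i$ for the other retained jobs. With Lemma 4.6, this yields

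$$F\le4\,\mathrm{Loss}'(\sigma)+4(F^*+5hP)+F/2.$$

Hence $F\le8\,\mathrm{Loss}'(\sigma)+O(\Lambda)hP$. This bound also holds when $P=0$, because then $F\le\sum_ib_i=\mathrm{Loss}'(\sigma)$. By Lemma 4.3 and (2),

$$\mathrm{Cost}(A_{\mathrm{clock}})\le(1+\kappa)Q+64\,\mathrm{Loss}'(\sigma)+O(\Lambda)hP.$$

Inequality (1) completes the proof. ∎

Only the peak charge of $\sigma$ is multiplied by a factor that grows with $N$.

## 5 A MATCHING LOWER BOUND

In both of our lower bounds, volume prices are zero and all jobs are *unit jobs*: they have $r_i=w_i=1$ and a hard deadline. The inputs are built from the algorithm's probabilities and not from its random choices, so the adversary is oblivious.

We first show how repetition makes small losses comparable to the peak charge. A *round* consists of $Z$ consecutive slots and at most $Z$ unit jobs whose windows lie within them.

**Lemma 5.1.** *Let $\rho,H,Z$ be positive integers, let $T\ge\rho HZ$, and let $h=H$. Fix an online algorithm. Suppose that after any sequence of fewer than $\rho H$ rounds one can append a round, with a score $v\in[1,H]$, such that:*

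1. *the round has an offline schedule with peak at most 2 and loss at most $v/\rho$; and*
2. *either the algorithm's expected loss in the round is at least $v/2$, or its expected peak is at least $\rho/8$ if the input ends there.*

*Then the algorithm has ratio at least $\rho/32$ on some input with at most $T$ jobs.*

*Proof.* Append rounds until the peak alternative occurs or the scores sum to at least $\rho H$. This takes at most $\rho H$ rounds, and the scores sum to at most $2\rho H$. The offline cost is at most $2h+2H=4H$. Later rounds cannot reduce earlier losses, so the algorithm's expected cost is at least $\rho H/8$. ∎

**Theorem 5.2.** *For every sufficiently large $T$ there is a peak price such that, with zero volume prices, every randomized online algorithm has ratio $\Omega(\log\log T)$ on inputs with at most $T$ unit jobs.*

*Proof.* For an integer $D\ge1$, put

$$\rho=D+1,\qquad Z=\rho2^D,\qquad M=\rho Z,\qquad H=M^{2^D}.$$

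Number the slots of the round from 1. The *full pattern* contains, for each dyadic interval $J\subseteq[2^D]$, exactly $|J|$ jobs with window $J$ and value $M^{\max J}$. It has $Z$ jobs.

Suppose that, under the full pattern, some job is completed on time with probability below $1/2$. Let $t$ be its deadline. Release the pattern only up to and including slot $t$, and set $v=M^t$. The algorithm behaves identically through slot $t$, so its expected loss is at least $v/2$.

If there is no such job, release the full pattern and set $t=2^D$ and $v=H$. The algorithm runs at least $Z/2$ jobs in expectation within $2^D$ slots, so its expected peak is at least $\rho/2$.

In either case, the offline schedule drops all jobs with deadline before $t$. This loses at most $ZM^{t-1}=v/\rho$. The windows of the remaining released jobs contain $t$, so they form a chain $J_0\subset\dots\subset J_D$ with $|J_j|=2^j$. Run the job of $J_0$ in slot $t$. For $j\ge1$, run the $2^j$ jobs of $J_j$ in $J_j\setminus J_{j-1}$, two per slot. The peak is 2.

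Lemma 5.1 gives ratio at least $(D+1)/32$. Since $\log(\rho HZ)=O(D2^D)$, we can take $D=\Omega(\log\log T)$. ∎

For bounded $\kappa$, Theorems 4.8 and 5.2 show that the optimal ratio is $\Theta(\log\log N)$. Truthfulness in values therefore costs at most a constant factor.

## 6 ONLINE AUCTION DESIGN WITH PRIVATE DEADLINES

### 6.1 A Lower Bound for Truthful Mechanisms

The clock auction can keep a patient job waiting and drop it later. A user with a private deadline can escape this risk by claiming urgency. The next theorem shows that removing this incentive is expensive for every mechanism, including those that defer decisions and payments.

**Theorem 6.1.** *For every sufficiently large $T$ there is a peak price such that, with zero volume prices, every randomized online mechanism that is truthful in values and deadlines has ratio $\Omega(\log T/\log\log T)$ on inputs with at most $T$ unit jobs.*

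*Proof.* For an integer $\rho\ge1$, put $Z=2\rho^2$, $M=4\rho^2$ and $H=M^\rho$. The full pattern has $\rho$ batches. Batch $c$ arrives in slot $c$ of the round and consists of $\rho$ jobs with value $2M^c$ and deadline $2\rho$. A *probe* replaces one job of some batch $c$ by an *urgent* job, with value $M^c$ and deadline $c$, and omits the later batches.

Suppose that in some probe the urgent job is served on time with probability below $1/2$. Use that probe as the round, with $v=M^c$. The expected loss is at least $v/2$.

Otherwise use the full pattern, with $v=H$, and let the input end there. Consider a user in any batch $j$ who reports the corresponding urgent job. Through slot $j$ the input coincides with a probe, so the job is served in that slot with some probability $x\ge1/2$. A user whose true job is the urgent one has nonnegative utility, so the expected payment for this report is at most $xM^j$. The misreport therefore earns at least

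$$2xM^j-xM^j\ge M^j/2.$$

The truthful report earns at least as much, and payments are nonnegative. So under truthful reports every job is completed on time with probability at least $1/4$. In expectation, at least $\rho^2/4$ jobs run within $2\rho$ slots, and the expected peak is at least $\rho/8$.

In either case, let $c$ be the last batch released. The offline schedule runs this batch in slots $c,\dots,c+\rho-1$, starting with the urgent job if there is one. Its peak is 1, and its loss is

$$\sum_{j<c}2\rho M^j\le4\rho M^{c-1}=v/\rho.$$

Lemma 5.1 applies. Since $\log(\rho HZ)=O(\rho\log\rho)$, we can take $\rho=\Omega(\log T/\log\log T)$. ∎

### 6.2 A Nearly Optimal Posted-Price Auction

We now use the original, unreduced data. The auction $A_{\mathrm{post}}$ offers each arriving user a price for every set $X$ of $w_i$ slots in $[t_i,T]$. The user takes a set that minimizes penalty plus price, or leaves if this minimum exceeds $b_i$. Its *outlay* $c_i$ is the smaller of that minimum and $b_i$. In this section, $F$ is the sum of the outlays so far.

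Users are grouped into *epochs*. The *scale* $B$ of an epoch is the value of $F$ at its start, and the epoch ends after the first user that brings $F$ above $2B$. An epoch with $B>0$ maintains a shared load $\tilde e$, initially zero, and the potential

$$\Phi(\tilde e)=\frac BT\sum_t\exp\big(h\tilde e(t)/B\big).$$

The price of $X$ is

$$r_i\sum_{t\in X}h_t+\min\big\{hr_i,\ \Phi(\tilde e+r_i\mathbf 1_X)-\Phi(\tilde e)\big\}.$$

A purchase is added to $\tilde e$ only if the second term attains the minimum. When $B=0$, only the term $hr_i$ is offered.

**Theorem 6.2.** *If arrival times, lengths and power draws are public, $A_{\mathrm{post}}$ is truthful in values and penalty functions. It runs in polynomial time and is $O(\log T)$-competitive for $T\ge2$ and arbitrary nonnegative volume prices.*

*Proof.* The prices do not depend on $b_i$ or $g_i$, which gives truthfulness. Each of the two price options is additive over slots, up to a constant. So, as in Zhou et al. (2018), a best set is found by trying every completion slot and adding the cheapest earlier slots.

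*The cost is $O(\log T)F$.* The outlays cover the loss, the volume charge and the peak charge of all unshared purchases. In an epoch with scale $B>0$ and total outlay $\Delta$, we have $\Phi\le B+\Delta$. Thus

$$h\max_t\tilde e(t)\le B\ln\big(T(1+\Delta/B)\big)\le B\ln T+\Delta.$$

The scales at least double, so they sum to at most $2F$. The social cost is therefore at most $(2+2\ln T)F$.

*The total outlay is within a constant factor of the optimum.* Fix a schedule $\sigma$ with peak $P$. Put $Y=\mathrm{Loss}(\sigma)+\mathrm{Vol}(\sigma)$ and $R=\max\{8hP,2Y\}$. Every user can copy its outcome in $\sigma$, so $c_i\le Y+hP\le R$. If $R=0$, then $F=0$, so assume $R>0$.

Consider an epoch with $B\ge R$ and final shared load $\tilde e$. A job of this epoch that $\sigma$ completes on $X_i$ has $hr_i/B\le1/8$. Since $e^x-1\le2x$ on $[0,1]$, the potential increase quoted for $X_i$ was at most

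$$\frac{2hr_i}{T}\sum_{t\in X_i}\exp\big(h\tilde e(t)/B\big).$$

These amounts sum to at most $(2hP/B)\Phi\le(B+\Delta)/4$. Hence $\Delta\le Y+(B+\Delta)/4$, and $Y\le B/2$ gives $\Delta\le B$. Such an epoch never ends.

Every epoch that ends thus has $B<R$ and ends with $F\le2B+R\le3R$. It follows that $F\le6R\le48\,\mathrm{Cost}(\sigma)$. ∎

## 7 CONCLUSION

Under a peak charge and volume prices of bounded spread, online admission and scheduling with soft deadlines has optimal competitive ratio $\Theta(\log\log N)$ in social cost. A clock auction attains this ratio while eliciting values truthfully. Eliciting deadlines as well raises the ratio to $\log T$, up to a factor of $O(\log\log T)$.

The results are asymptotic: the constants are large and unoptimized, and we report no experiments. Server capacities and the hard, time-varying caps of emergency demand response lie outside our model. Two questions remain. One is to close the gap between Theorems 6.1 and 6.2. The other is whether doubly logarithmic headroom suffices to meet all deadlines under arbitrary caps announced in advance.

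## REFERENCES

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. 1997. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 3.

Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor, and J. Yaniv. 2015. Truthful online scheduling with commitments. In *Proceedings of ACM EC*.

N. Bansal, T. Kimbrel, and K. Pruhs. 2007. Speed scaling to manage energy and temperature. *J. ACM* 54, 1.

G. A. Bidlingmaier. 2026. Minimum-energy scheduling with wake-up costs: Online equivalence and offline complexity. arXiv:2612.08972.

L. Chen, N. Megow, and K. Schewior. 2016. An O(log m)-competitive algorithm for online machine minimization. In *Proceedings of ACM-SIAM SODA*.

M. Chrobak, L. Epstein, J. Noga, J. Sgall, R. van Stee, T. Tichý, and N. Vakhania. 2003. Preemptive scheduling in overloaded systems. *J. Comput. Syst. Sci.* 67, 1, 183–197.

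N. Devanur, K. Makarychev, D. Panigrahi, and G. Yaroslavtsev. 2014. Online algorithms for machine minimization. arXiv:1403.0486.

M. X. Goemans and D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 2.

Z. Huang and A. Kim. 2015. Welfare maximization with production costs: A primal dual approach. In *Proceedings of ACM-SIAM SODA*.

S. Im, B. Moseley, K. Pruhs, and C. Stein. 2017. An O(log log m)-competitive algorithm for online machine minimization. arXiv:1708.09046.

P. Milgrom and I. Segal. 2020. Clock auctions and radio spectrum reallocation. *J. Political Economy* 128, 1.

Y. Mo, Q. Lin, M. Chen, and S. J. Qin. 2021. Optimal online peak minimization using energy storage. arXiv:2103.00005.

T. Roughgarden and M. Sundararajan. 2009. Quantifying inefficiency in cost-sharing mechanisms. *J. ACM* 56, 4.

L. Zhang, Z. Li, C. Wu, and S. Ren. 2015a. Online electricity cost saving algorithms for co-location data centers. In *Proceedings of ACM SIGMETRICS*.

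Y. Zhang, M. H. Hajiesmaili, S. Cai, M. Chen, and Q. Zhu. 2015b. Peak-aware online economic dispatching for microgrids. arXiv:1508.03996.

R. Zhou, Z. Li, and C. Wu. 2018. An online emergency demand response mechanism for cloud computing. *ACM Trans. Model. Perform. Eval. Comput. Syst.* 3, 1, Article 5.

R. Zhou, Z. Li, C. Wu, and Z. Huang. 2017. An efficient cloud market mechanism for computing jobs with soft deadlines. *IEEE/ACM Trans. Netw.* 25, 2, 793–805.
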